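# Calibrated Forecasting and Persuasion without Knowing the Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does an expert who faces a calibration test need to know the data-generating process in order to persuade? Jain and Perchet show that an expert who knows a stationary ergodic process with finitely many conditional probabilities earns the value of a static persuasion problem. We construct a single strategy that earns this value on all such processes, without knowing which one it faces. We assume that states and actions are finite, that failing the test is no better than any stage payoff, and that the error margins vanish, but more slowly than $1/\sqrt t$ outside a set of periods of density zero. The last condition cannot be weakened, even for an informed expert facing a fair coin. On an arbitrary stationary ergodic process, the same strategy earns at least the supremum of the finite-memory persuasion values. For almost every payoff function of the decision-maker, this is the full persuasion value. In the exceptional cases, even an informed expert may fall short of the full value.

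Keywords: strategic forecasting, calibration, Bayesian persuasion, universal prediction, approachability.

JEL Codes: C72, C73.

## 1 Introduction

A financial analyst who is paid by commission wants her forecasts to make investors buy. Investors listen to her only while her record is *calibrated*: of the days on which she announced 60%, about 60% should have been good days. Jain and Perchet [2024] determine what she can earn when the process is stationary and ergodic and has finitely many conditional probabilities. Her best payoff is the value of a persuasion problem whose prior is the long-run distribution of these conditionals. Their optimal strategy requires her to know the law of the process. For an expert who does not, their guarantees go no higher than a finite-grid version of the no-disclosure payoff. How much of the difference is due to her ignorance?

We show that none of it is. Suppose that failing the test is no better than any stage payoff, and that the error margins vanish more slowly than $1/\sqrt t$. Our main result (Theorem 1) gives one strategy, built only from the payoffs and the margins, that earns the informed expert's value on every process in the class above. It faces the same period-by-period test as the informed expert and fails it in a vanishing fraction of periods.

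The result also reaches beyond this class. On any stationary ergodic process, the strategy earns at least the persuasion value of an expert who knows the law and conditions on the last $k$ states, for every $k$. For almost every payoff function of the decision-maker, this makes it optimal among all strategies.

Estimating the process and then playing the optimal signaling policy does not prove this. Ergodic averages can converge arbitrarily slowly, while the test may allow a cumulative error barely above $\sqrt t$. Nor can the expert fall back on an adversarially calibrated forecaster, whose worst-case error is polynomially larger than $\sqrt t$. She must therefore *repay* the errors made during atypical stretches of the process, without knowing which errors can be repaid. Our strategy tries countably many plans and uses each one less often as its debt grows. A reserve plan, whose debts can be repaid, covers the remaining periods.

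Our second set of results shows that the assumptions are needed. If the condition on the margins fails, an informed expert facing a fair coin can fall short of the persuasion value (Proposition 2). For any vanishing margins, there is also a game and a stationary ergodic process, with infinitely many conditionals, in which no strategy attains that value (Proposition 3).

Finally, if the margins exceed what an adversarially calibrated forecaster needs by $\log t/\sqrt t$, one strategy both passes the test against every nature and keeps our payoff guarantee on stationary ergodic processes (Theorem 2).

### 1.1 Related Literature

**Information disclosure:** The closest work is Jain and Perchet [2024], whose model we use. We strengthen their main theorem (Theorem 9 of the original version, Theorem 1 of the October 2026 revision). Our upper bound is essentially theirs, and the new part is that it can be attained without knowing the process. The static benchmark goes back to Kamenica and Gentzkow [2011]. Guo and Shmaya [2021] and Feng and Tang [2025] study static persuasion with costly or bounded miscalibration. Zu et al. [2021] study a sender who learns an unknown prior from i.i.d. states, which she observes before signaling.

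**Calibration and expert testing:** Foster and Vohra [1998] show that calibration requires no knowledge of the process. Against an adversary, the cumulative error must exceed $\sqrt T$ by a polynomial factor [Qiao and Valiant, 2021]. For two states the optimal exponent is above $0.58$ [Noarov, 2026]. Foster and Hart [2023] combine calibration with a guarantee on the Brier score. Our expert's payoff need not be a proper score.

**Universal prediction and online learning:** Combining experts of all memory lengths is a classical way to predict ergodic processes [Algoet, 1994; Györfi et al., 1999]. Uziel and El-Yaniv [2017] add a convex, strictly feasible constraint, which they meet in the limit. Here the constraint is checked in every period at a prescribed rate, although the ergodic theorem has no rate [Krengel, 1978], and strict feasibility may fail. Within a plan we use the steering rule of Blackwell [1956], known in queueing as max-weight scheduling [Tassiulas and Ephremides, 1992]. Throttling a plan in debt is borrowed from exponential backoff [Metcalfe and Boggs, 1976]. Doubling epochs are standard in calibration [Mannor and Stoltz, 2010].

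### 1.2 Organization

Section 2 describes the game. Section 3 constructs the strategy, proves the main theorem, examines its assumptions and gives an application. Section 4 considers an adversarial nature, and Section 5 concludes. Proofs that are not in the text are in Appendix A.

## 2 Model

The set of states $\Omega$ and the set of actions $A$ are finite, and $d=|\Omega|$. In period $t$, the sender (she) announces a forecast $f_t\in\Delta\Omega$ and the receiver (he) acts. The state $\omega_t$ is then revealed. We write $x_t=\delta_{\omega_t}\in\mathbb R^\Omega$, and $\|\cdot\|$ is the Euclidean norm. The sender may use past states and private random coins.

The payoffs are $u_S(\omega,a)$ and $u_R(\omega,a)$, and $u_a=u_S(\cdot,a)$. Let $X_a$ be the polytope of beliefs at which $a$ is a best response for the receiver. He responds to $f$ with a best response $\hat a(f)$, breaking ties in the sender's favour. Her indirect utility is
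$$\hat u_S(f)=\langle f,u_{\hat a(f)}\rangle=\max\{\langle f,u_a\rangle: f\in X_a\}.$$

**Calibration test:** The cumulative calibration error is
$$K_T=\sum_{f}\Big\|\sum_{t\le T:\,f_t=f}(x_t-f)\Big\|.$$
The error margins $(\epsilon_t)$ are fixed in advance.

**Pass:** The sender passes in period $t$ if $t=1$ or $K_{t-1}\le (t-1)\epsilon_{t-1}$. She then receives $u_S(\omega_t,\hat a(f_t))$.

**Fail:** Otherwise she receives $-c$ in that period.

Let $U_T$ be her average payoff, and $F_T$ her number of failures, over the first $T$ periods.

**Assumption 1.** *The punishment satisfies $-c\le\min u_S$.*

We normalize so that $0\le u_S\le1$ and $c\ge0$.

**Assumption 2.** *We have $\epsilon_t\to0$, and for every $M$ the set $\{t:\sqrt t\,\epsilon_t\le M\}$ has density zero.*

For almost sure statements we use **Assumption 2\***, in which $\sqrt t$ is replaced by $\sqrt{t/\log\log t}$. By the central limit theorem, vanishing margins must satisfy Assumption 2 if honest forecasts of a fair coin are to pass in most periods.

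The law $\mu$ of the states is stationary and ergodic, and we extend the process to all $t\in\mathbb Z$. The sender does not observe the states before period 1. Let
$$p_t=\mathbb E[x_t\mid \omega_s,\ s<t].$$
The *distribution of conditionals* $C_\mu$ is the law of $p_0$. By martingale convergence and Maker's ergodic theorem, it is also the limit empirical distribution of $\mu(\cdot\mid\omega_1,\dots,\omega_{t-1})$, which is how Jain and Perchet define it. We say that $\mu$ has *finitely many conditionals* if these finite-history conditionals lie in a fixed finite set. This is their standing assumption.

## 3 Main Results

### 3.1 Persuasion problem

Let $P$ be a prior on $\Delta\Omega$. A policy $\pi:\Delta\Omega\to\Delta A$ has *outcome* $\rho=(\rho_a)_{a\in A}$, where $\rho_a=\mathbb E_P[\pi_a(p)\,p]$. It is *obedient* if every $\rho_a$ lies in the polyhedral cone
$$\Gamma_a=\{\rho_a\in\mathbb R^\Omega_+:\langle\rho_a,u_R(\cdot,a)-u_R(\cdot,a')\rangle\ge0\ \text{ for all }a'\}.$$
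The persuasion value $Per(P)$ is the maximum of $\sum_a\langle u_a,\rho_a\rangle$ over obedient policies. Merging forecasts that induce the same action shows that this is the usual maximum of $\mathbb E_Q[\hat u_S]$ over mean-preserving contractions $Q$ of $P$.

Let $C_k$ be the law of $\mathbb E[x_0\mid\omega_{-k},\dots,\omega_{-1}]$. For the priors $C_k$ and $C_\mu$, we may equivalently let $\pi$ be any function of the last $k$ states or of the whole past, respectively, with $\rho_a=\mathbb E[\pi_ax_0]$. The resulting sets of outcomes $\mathcal O_1\subseteq\mathcal O_2\subseteq\dots\subseteq\mathcal O$ are convex and compact.

**Definition 1.** *The finite-memory value of $\mu$ is $Per^-(\mu)=\sup_kPer(C_k)$, which is at most $Per(C_\mu)$. The process is regular if $Per^-(\mu)=Per(C_\mu)$.*

**Proposition 1.** *A stationary ergodic process $\mu$ is regular if either of the following holds:*

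1. *It has finitely many conditionals.*
2. *Every $X_a$ that meets $H=Co(Supp(C_\mu))$ meets the relative interior of $H$.*

*For each $\mu$, the second condition holds for Lebesgue-almost every $u_R$.*

### 3.2 Optimal Forecasting Strategy

**Theorem 1.** *Under Assumptions 1 and 2, there is a strategy $\sigma^*$, depending only on the payoffs and the margins, such that for every stationary ergodic $\mu$:*

*(a) Under $\sigma^*$, both $F_T/T$ and $(Per^-(\mu)-U_T)^+$ converge to zero in $L^1$. Under Assumption 2\*, $\sigma^*$ can be chosen so that they converge almost surely.*

*(b) Every strategy, including one that depends on $\mu$, satisfies $\limsup_TU_T\le Per(C_\mu)$ almost surely.*

*In particular, if $\mu$ is regular, then $\sigma^*$ is optimal and $U_T\to Per(C_\mu)$ in $L^1$ (almost surely under Assumption 2\*). This covers every stationary ergodic process with finitely many conditionals, for all payoffs.*

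We first describe $\sigma^*$. All ties below are broken by a fixed measurable rule, and the first two forecasts are arbitrary.

**Epochs.** Epoch $n\ge1$ consists of the periods $2^n<t\le2^{n+1}$. It is cut into $N_n=2^n/b_n$ blocks of length $b_n=2^{\lfloor n/8\rfloor}$. Put $L_n=b_n^2$.

Let $\varphi_n=1$ under Assumption 2, and $\varphi_n=\sqrt{\log(n+2)}$ under Assumption 2\*. Choose nondecreasing integers $1\le J_n\le n$ with $J_n\to\infty$ such that
$$(t-1)\epsilon_{t-1}\ge J_n^3\varphi_n2^{n/2}\quad\text{for all but $o(2^n)$ periods $t$ of epoch $n$.}\tag{1}$$
This holds with any constant in place of $J_n$, so it holds if $J_n$ grows slowly enough. Put $\kappa_n=J_n\varphi_n2^{n/2}$.

**Estimates.** For a memory $k$, the *context* of period $t$ is $w_t=(\omega_{t-k},\dots,\omega_{t-1})$. At the start of epoch $n\ge k$, let $\hat\nu$ be the empirical distribution of $(w_t,x_t)$ over $k<t\le2^n$. Under $\hat\nu$, let $\hat q$ be the mean of $x$ and $\hat q_w$ its mean given $w$. Set $\hat q_w=\hat q$ if $w$ has not occurred.

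**Plans.** A *plan* consists of a memory $k\ge1$, a rational *claim* $v\in[-1,1]$, a set $B\subseteq\Omega$ and a set $A'\subseteq A$. For each $a\in A'$ it also specifies:

- a nonempty set of contexts $S_a\subseteq\Omega^k$;
- a set $B_a\subseteq\Omega$;
- a nonempty intersection $R_a$ of $X_a$ with a closed ball of rational centre and radius.

There are countably many plans. List them so that the $j$-th has memory at most $j$.

**Accounts.** Opening an *account* for a plan at the start of an epoch freezes the current estimates and creates finitely many *bins*. Bin $i$ has a label $f_i\in\Delta\Omega$, admits a set of contexts $S_i$, and monitors a set of coordinates $B_i$. There are two kinds of bin.

- For each context $w$ that has occurred, there is a *base bin* with label $(\hat q_w+\hat q)/2$. It admits all contexts and monitors $B$.
- For each $a\in A'$, there is an *action bin*. Its label is a point of $R_a$ closest to $Co\{\hat q_w:w\in S_a\}$. It admits $S_a$ and monitors $B_a$.

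When the account uses bin $i$ in period $t$, the sender announces $f_i$. The account adds $x_t-f_i$ to a vector $Z_i$, and adds $v-\hat u_S(f_i)$ to a number $s$. All of these start at zero. Its *error* and its *position* are
$$\mathrm{err}=\sum_i\|Z_i\|,\qquad y=\big((Z_i|_{B_i})_i,\ s\big).$$
Let $y^+$ be $y$ with $s$ replaced by $s^+$. The account's *debt* is $z=\|y^+\|$, the distance from $y$ to the ray $\{0\}\times(-\infty,0]$. Using bin $i$ at state $x$ changes $y$ by a vector $g(i,x)$ of norm at most $3$.

A *rule* $r$ assigns each context to a bin that admits it. For a distribution $\nu'$ of $(w,x)$, put $g_{\nu'}(r)=\mathbb E_{\nu'}[g(r(w),x)]$. When an account receives a block, it chooses a rule minimizing $\langle y^+,g_{\hat\nu}(r)\rangle$ and follows it throughout the block.

**The reserve.** At the start of epoch $n$, let $\lambda_n(k,B)$ be the least eigenvalue of the covariance matrix of $\hat q_w|_B$ under $\hat\nu$. Set $\lambda_n(k,\emptyset)=1$.

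Choose a largest set $B$ such that $\lambda_n(k,B)\ge1/n$ for some $k\le\sqrt n$. For this $B$, choose $k\le\sqrt n$ to maximize $\lambda_n(k,B)/k$. The *reserve plan* has this $k$ and $B$, claim $-1$, and $A'=\emptyset$.

**The strategy.** At the start of epoch $n$, the sender opens an account for the reserve plan, called the *reserve*. She also opens separate accounts for the first $J_n$ plans, called the *candidates*. She allocates each block of the epoch as follows.

1. If the reserve of epoch $n-1$ has debt above $L_n$, it receives the block. Otherwise, if the reserve of epoch $n$ has debt above $L_n$, it receives the block. These are the *alarm blocks*.
2. If there is no alarm, the candidates of epoch $n$ with $\mathrm{err}\le\kappa_n$ are polled in decreasing order of claims. A candidate with debt $z$ accepts with probability $\min\{1,e^{1-z/L_n}\}$, using a fresh coin. The first to accept receives the block.
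3. If none accepts, the reserve of epoch $n$ receives the block.

We now fix $\mu$ and identify the plans whose debts can be repaid. For a given memory, let $\nu$ be the law of $(w_0,x_0)$, let $W$ be the set of contexts of positive probability, and let $q_w=\mathbb E[x_0\mid w_0=w]$. For nonempty $S\subseteq W$, let $E_S$ be the affine hull of $\{q_w:w\in S\}$. Call $(S,B)$ *adapted* if

- $p_0\in E_S$ almost surely on $\{w_0\in S\}$, and
- $x\mapsto x|_B$ is a bijection from $E_S$ onto $\mathbb R^B$.

Put
$$M_w=\sum_{k<t\le2^n:\,w_t=w}(x_t-p_t),\qquad \zeta_n=\max_w\|M_w\|.$$

**Definition 2.** *A plan is sound if there are constants $\gamma\in(0,1)$ and $C$ such that almost surely, for all large $n$, an account opened for it in epoch $n$ satisfies:*

*(S1) For each bin $i$, the pair $(S_i\cap W,B_i)$ is adapted and $\operatorname{dist}(f_i,E_{S_i\cap W})\le C\zeta_n2^{-n}$.*

*(S2) We have $\min_r\langle y,g_\nu(r)\rangle\le-11\gamma\|y\|$ for every $y$ whose last coordinate is nonnegative.*

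Condition (S2) says that the monitored coordinates can be steered back towards zero. Condition (S1) says that the other coordinates follow them up to martingale noise, which has a rate even when ergodic averages do not.

**Lemma 1.** *(a) A plan with $A'=\emptyset$, claim $-1$ and $(W,B)$ adapted is sound. (b) For every rational $v$ with $0\le v<Per^-(\mu)$, some plan with claim $v$ is sound.*

**Lemma 2.** *There is a finite set of sound plans that almost surely contains the reserve plan of every large epoch.*

Fix $v$ and a plan as in Lemma 1(b), and call this plan the *target*. If $Per^-(\mu)=0$, take $v=0$ and ignore all mention of the target. Let $\mathcal J$ consist of the target and the plans of Lemma 2, and take a common $\gamma$ for them.

A block is *good* if, for every memory occurring in $\mathcal J$, its empirical distribution of $(w_t,x_t)$ is within $\gamma$ of $\nu$ in $\ell^1$. Let $\beta_n$ be the number of *bad* (not good) blocks in epoch $n$. From here on, $C$ denotes constants that do not depend on $n$.

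**Lemma 3.** *Almost surely, $\beta_n=o(N_n)$. Moreover, there are random variables $\xi_n\ge0$ with*
$$\mathbb E\,\xi_n=O(2^{n/2}),\qquad \xi_n=O\big(2^{n/2}\sqrt{\log(n+2)}\big)\ \text{ a.s.,}$$
*such that almost surely, for all large $n$, every account opened in epoch $n$ for a plan in $\mathcal J$ has two properties.*

*(a) If it receives a good block in epoch $m\in\{n,n+1\}$, its debt moves from $z$ to at most $\max\{z-\gamma b_m,\ L_m/2\}$.*

*(b) At all times, $\mathrm{err}\le C(z+\xi_n)$.*

**Lemma 4.** *Almost surely, epoch $n$ has $o(N_n)$ alarm blocks, and for all large $n$ the reserve of epoch $n$ has debt at most $L_{n+1}$ at the end of epoch $n+1$.*

**Lemma 5.** *Almost surely, for all large $n$, every candidate has debt at most $(n+2)L_n$ throughout epoch $n$. Almost surely, the target's candidate account is polled and declines in $o(N_n)$ blocks of epoch $n$.*

**Proof of Theorem 1.** *Part (a).* Consider the events
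$$G_n=\Big\{\sum_{m\le n}\xi_m\le\sqrt{J_n}\,\varphi_n2^{n/2}\Big\}.$$
Under Assumption 2, Markov's inequality gives $\mathbb P(G_n)\to1$. Under Assumption 2\*, almost surely $G_n$ holds for all large $n$. Fix a play on which the lemmas hold, and consider large $n$ for which $G_n$ holds.

First we count failures. By the triangle inequality, $K_{t-1}$ is at most $3$ plus the total error of all accounts opened so far. A candidate of epoch $m$ never has error above $\kappa_m+2b_m$. So the candidates of epochs $m\le n$ contribute at most
$$\sum_{m\le n}J_m(\kappa_m+2b_m)=O(J_n^2\varphi_n2^{n/2}).\tag{2}$$

Now let $t$ lie in a block of epoch $n$ with no alarm. By Lemma 4 and the absence of an alarm, the reserve of each sufficiently large epoch $m\le n$ has debt at most $2L_{m+1}$. By Lemma 3(b), its error is at most $C(L_{m+1}+\xi_m)$. The finitely many earlier reserves contribute a bounded amount. Hence $K_{t-1}=O(J_n^2\varphi_n2^{n/2})$. By (1) and Lemma 4, the sender fails in $o(2^n)$ periods of epoch $n$.

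Next we bound her indirect utility. The target is a candidate for large $n$. By Lemmas 3(b) and 5, its error is at most $C((n+2)L_n+\xi_n)=o(\kappa_n)$, so the cap never excludes it. Thus every block goes to a candidate with claim at least $v$, unless it is an alarm block or the target declines it. These exceptions cover $o(2^n)$ periods.

Each candidate satisfies $s\le z\le(n+2)L_n$ at all times. Therefore, uniformly over initial segments $I$ of epoch $n$,
$$\sum_{t\in I}\big(v-\hat u_S(f_t)\big)\le n(n+2)L_n+o(2^n)=o(2^n).\tag{3}$$

Let $2^n\Lambda_n$ be the number of failures in epoch $n$ plus the largest positive part of the sum in (3). Then $0\le\Lambda_n\le2$, and we have shown that $\Lambda_n\mathbf 1_{G_n}\to0$ almost surely. So $\Lambda_n\to0$ in $L^1$, and almost surely under Assumption 2\*. For $T$ in epoch $n$,
$$\frac{F_T}{T}+\Big(v-\frac1T\sum_{t\le T}\hat u_S(f_t)\Big)^+\le\frac4T+\sum_{m\le n}2^{m-n}\Lambda_m,$$
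which tends to zero in the same sense.

It remains to pass to realized payoffs. Looking back to the last period in which she passed gives $K_T\le\max_{t\le T}t\epsilon_t+2(F_T+1)$, so $K_T/T\to0$ in the same sense. Grouping periods by forecast gives
$$TU_T\ge\sum_{t\le T}\hat u_S(f_t)-\sqrt d\,K_T-(1+c)F_T.$$
Hence $(v-U_T)^+\to0$. Letting $v$ increase to $Per^-(\mu)$ proves (a).

*Part (b).* Fix any strategy and put $\rho^T_a=\frac1T\sum_{t\le T}\mathbf 1_{\{\hat a(f_t)=a\}}x_t$. For any vectors $\alpha=(\alpha_a)$, the martingale strong law and the ergodic theorem give, almost surely,
$$\limsup_T\langle\alpha,\rho^T\rangle\le\mathbb E\max_a\langle\alpha_a,p_0\rangle=\max_{\rho\in\mathcal O}\langle\alpha,\rho\rangle.$$
Applying this to a countable dense set of $\alpha$ shows that all limit points of $\rho^T$ lie in $\mathcal O$.

Also $\operatorname{dist}(\rho_a^T,\Gamma_a)\le K_T/T$. So along the times $T$ at which $K_T\le T\epsilon_T$, all limit points are obedient, and $\limsup\sum_a\langle u_a,\rho^T_a\rangle\le Per(C_\mu)$.

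For general $T$, let $\tau\le T$ be the last period in which the sender passes. Since $-c\le0\le u_S\le1$,
$$TU_T\le1+(\tau-1)\sum_a\langle u_a,\rho_a^{\tau-1}\rangle.$$
As $Per(C_\mu)\ge0$, this proves (b), whether or not $\tau$ stays bounded. The last assertion of the theorem follows from (a), (b) and Proposition 1. ■

Since $\sigma^*$ does not depend on $\mu$, the theorem also applies to each ergodic component of a stationary process. If almost all components are regular, $\sigma^*$ is optimal and earns the average of their persuasion values.

### 3.3 Necessity of the Assumptions

Consider the *threshold game*. Here $\Omega=A=\{0,1\}$, $u_S(\omega,a)=a$ and $c\ge0$, and action $1$ is a best response exactly when $f(1)\ge1/2$.

**Proposition 2.** *Suppose that $\{t:\sqrt t\,\epsilon_t\le M\}$ has positive upper density for some $M$. In the threshold game with i.i.d. fair states, $Per(C_\mu)=1$, but every strategy has $\liminf_T\mathbb E\,U_T<1$.*

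Thus, under Assumption 1 and for vanishing margins, three statements are equivalent:

1. Assumption 2 holds.
2. In every game, an informed sender earns the persuasion value on every stationary ergodic process with finitely many conditionals.
3. In every game, a single strategy earns it on all these processes.

Regularity cannot be dropped from the last assertion of Theorem 1 either.

**Proposition 3.** *For any margins $\epsilon_t\to0$, there is a stationary ergodic process in the threshold game such that $Per(C_\mu)\ge1/2$, while every strategy has $\limsup_TU_T\le0$ almost surely.*

This process is chosen after the margins. The result does not conflict with Jain and Perchet, who assume finitely many conditionals and let the margins depend on the process.

### 3.4 Application: Financial Analyst

A market is good or bad, and it stays in its current state with probability $0.8$. An investor buys when the announced chance of a good market is at least $0.6$. The analyst earns $1$ per purchase.

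The conditionals $0.2$ and $0.8$ are equally frequent. Honest forecasts earn $1/2$. No disclosure earns $0$, and this is the guarantee that Jain and Perchet give an uninformed analyst. The optimal policy pools all the high days with half of the low days at the forecast $0.6$, and earns $3/4$.

Take $c\ge0$ and, for example, $\epsilon_t=t^{-1/2}\log(t+1)$. By Theorem 1, an uninformed analyst earns $3/4$ almost surely. She needs to know neither the transition probability nor that the market is Markov.

## 4 Forecasting against an adversary

Theorem 1 promises nothing if the process is not stationary. With wider margins, the sender can also protect herself against a nature that chooses $\omega_t$ as an arbitrary, possibly random, function of past forecasts and states.

Suppose a strategy $\sigma_0$ satisfies $K_T\le\psi(T)$ for all large $T$, almost surely, against every nature. Here $\psi$ is nondecreasing and unbounded. For example, Mannor and Stoltz [2010] obtain $\psi(T)$ of order $T^{d/(d+1)}\sqrt{\log T}$.

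**Theorem 2.** *Let $\sigma_0$ and $\psi$ be as above. Suppose that Assumption 1 holds, that $\epsilon_t\to0$, and that $t\epsilon_t\ge\psi(t)+\sqrt t\log t$ for all large $t$. Then a single strategy has both of the following properties.*

1. *Against every nature, it almost surely fails the test only finitely often.*
2. *For every stationary ergodic $\mu$, it satisfies $\liminf_TU_T\ge Per^-(\mu)$ almost surely.*

**Proof.** Take $J_n=\lceil n^{1/4}\rceil$ and $\varphi_n=\sqrt{\log(n+2)}$. Remove the reserves and the alarms. Give every block that no candidate accepts to one copy of $\sigma_0$, which sees only the periods given to it.

Bound (2) holds on every play, so the candidates contribute $o(\sqrt T\log T)$ to $K_T$. Now fix nature's coins and the polling coins. The next state seen by $\sigma_0$ is then a function of its own past forecasts and states. So $\sigma_0$ faces a strategy of nature, which we extend arbitrarily if $\sigma_0$ is never called again. Its contribution to $K_T$ is therefore at most $\psi(T)$ for all large $T$. This proves the first property.

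For the second, Lemmas 1, 3 and 5 apply to the target unchanged, and $G_n$ holds almost surely for all large $n$. Hence (3) holds, and the last step of the proof of Theorem 1(a) gives the payoff bound. ■

## 5 Conclusion and Future Work

On regular stationary ergodic processes, and under Assumptions 1 and 2, knowledge of the law has no long-run value to a strategic forecaster. A sender who only observes past states earns as much as one who knows the process.

Two questions remain. For irregular processes, we have only placed the best payoff between $Per^-(\mu)$ and $Per(C_\mu)$, and we have not determined how it depends on the margins. Our guarantees are also asymptotic. It would be useful to have finite-horizon rates and efficient strategies for restricted classes such as Markov chains.

## A Omitted Proofs

### A.1 Proof of Proposition 1

*Condition 1.* Suppose the conditionals lie in a finite set $D$. By stationarity, every $C_k$ is supported on $D$. By martingale convergence, so is $C_\mu$, and the weights of $C_k$ converge to those of $C_\mu$.

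For $P\in\Delta D$, the number $Per(P)$ is the value of a linear program in the variables $P(p)\pi_a(p)$, in which $P$ enters only on the right-hand side. The program is bounded, and it is feasible because recommending $\hat a(p)$ is obedient. By duality, its value is the minimum of finitely many linear functions of $P$. It is therefore continuous, and $Per(C_k)\to Per(C_\mu)$.

*Condition 2.* Let $A_0=\{a:X_a\cap H\ne\emptyset\}$. Obedient policies use only $A_0$, so we restrict all policies and outcome sets to $A_0$.

Replacing a policy by its conditional expectation given the last $k$ states shows that the convex set $\bigcup_k\mathcal O_k$ is dense in $\mathcal O$. It therefore contains the relative interior of $\mathcal O$. It suffices to find one obedient outcome $\bar\rho$ in this relative interior. Indeed, mixing an optimal outcome with a small multiple of $\bar\rho$ then gives a nearly optimal obedient outcome in some $\mathcal O_k$.

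For $a\in A_0$, choose $f^a\in X_a$ in the relative interior of $H$. On the direction space of $H$, the function $\theta\mapsto\mathbb E\,e^{\langle\theta,p_0-f^a\rangle}$ tends to infinity as $\|\theta\|\to\infty$. At a minimizer $\theta_a$, the weight $h_a=e^{\langle\theta_a,p_0-f^a\rangle}$ satisfies $\mathbb E[h_a(p_0-f^a)]=0$.

For small $\delta>0$, let $\bar\pi$ recommend each $a\in A_0$ with probability $\delta h_a$, and recommend $\hat a(p_0)$ with the remaining probability. This policy is obedient, and its components are bounded away from zero. So for every policy $\pi$, the function $\bar\pi+\delta'(\bar\pi-\pi)$ is a policy for small $\delta'>0$. Hence the outcome of $\bar\pi$ lies in the relative interior of $\mathcal O$.

*Genericity.* We may assume $|A|\ge2$. Consider
$$\max_{f\in H}\min_{a'\ne a}\langle f,u_R(\cdot,a)-u_R(\cdot,a')\rangle.$$
If this number is negative, $X_a$ misses $H$. If it is positive, $X_a$ meets the relative interior of $H$. Adding a constant to $u_R(\cdot,a)$ shifts the number by that constant. By Fubini's theorem, it vanishes only on a null set of $u_R$. ■

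### A.2 Proof of Lemma 1

*Choice of the plan in (b).* Take $\ell$ with $Per(C_\ell)>v$, and an optimal policy $\pi$ that depends on the last $\ell$ states. Let $A'$ be the set of actions recommended with positive probability. For $a\in A'$, put
$$f_a^\circ=\mathbb E[\pi_ax_0]/\mathbb E[\pi_a]\in X_a.$$

For a memory $k\ge\ell$, let $S_a=\{w\in W:\pi_a(w)>0\}$. Up to null sets, the event $\{w_0\in S_a\}$ does not depend on $k$. Each $q_w$ is an average of the means of the longer contexts that extend $w$. So the spaces $E_{S_a}$ increase with $k$ and are eventually constant. The same holds for $E_W$. Fix $k$ large enough that all of these spaces have stabilized.

By martingale convergence, $p_0\in E_{S_a}$ almost surely on $\{w_0\in S_a\}$, and $p_0\in E_W$ almost surely. Every affine space projects bijectively onto some set of coordinates. We can therefore choose $B$ and $B_a$ so that $(W,B)$ and all the pairs $(S_a,B_a)$ are adapted. The sets $R_a$ will be chosen below and will contain $f_a^\circ$.

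The rest of the proof covers (a) and (b) together. For large $n$, the base bins are indexed by $W$.

*An idealized account.* Give base bin $w$ the label $f^\circ_w=(q_w+\mathbb Ex_0)/2$ and the payoff $\bar u_w=0$. Give action bin $a$ the label $f^\circ_a$ and the payoff $\bar u_a=\langle f_a^\circ,u_a\rangle$. Define $g^\circ$ like $g$, with $f_i^\circ$ and $\bar u_i$ in place of $f_i$ and $\hat u_S(f_i)$.

In case (a) let $\theta=1$. In case (b) choose $\theta\in(0,1)$ with $(1-\theta)Per(C_\ell)>v$. Consider the following randomized rule at context $w$:

- with probability $1-\theta$, use an action bin drawn from $\pi(w)$;
- with probability $\theta/2$, use base bin $w$;
- with probability $\theta/2$, use a base bin $w'$ drawn from the law of $w_0$.

Every bin that admits $w\in W$ receives positive probability. The mean state in each bin equals its label. So the expected value of $g^\circ$ is zero in all coordinates but the last, where it is negative.

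We claim that $\min_r\langle y,g^\circ_\nu(r)\rangle<0$ for every $y\ne0$ with nonnegative last coordinate. If the last coordinate is positive, the randomized rule shows this.

Suppose instead that it is zero and that the minimum is nonnegative. Extend each component $y_i$ by zero outside $B_i$, and put $h(w,i)=\langle y_i,q_w-f_i^\circ\rangle$. The minimum equals $\sum_w\nu(w)\min_ih(w,i)$, where $i$ ranges over the bins that admit $w$. The randomized rule has full support and gives the value zero. Hence, for each $w\in W$, the number $h(w,i)$ is the same for all bins $i$ that admit $w$.

For two base bins $i$ and $i'$, the linear form $y_i-y_{i'}$ is therefore constant on $E_W$. It is supported on $B$, and $E_W$ projects onto $\mathbb R^B$, so it is zero. Let $\bar y$ be the common component of the base bins. Then $\langle\bar y,f_w^\circ-f_{w'}^\circ\rangle=0$ for all $w,w'\in W$. So $\bar y$ is also constant on $E_W$, and $\bar y=0$.

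It follows that $h(w,a)=0$ for all $w\in S_a$. Thus $y_a$ is constant on $E_{S_a}$, and $y_a=0$. This contradicts $y\ne0$ and proves the claim.

By compactness, there is $\gamma\in(0,1)$ such that $\min_r\langle y,g^\circ_\nu(r)\rangle\le-12\gamma\|y\|$ for all $y$ with nonnegative last coordinate.

*Condition (S2).* Put $\eta=\gamma/(1+\sqrt d)$. Let $R_a$ be the intersection of $X_a$ with a rational ball of diameter at most $\eta$ that contains $f_a^\circ$. By the ergodic theorem, for large $n$ every label satisfies $\|f_i-f_i^\circ\|\le\eta$.

We also have $\hat u_S(f_i)\ge\bar u_i-\sqrt d\,\eta$. For base bins this holds because $\hat u_S\ge0$. For action bins it holds because $f_a\in X_a$, so that $\hat u_S(f_a)\ge\langle f_a,u_a\rangle$. Consequently
$$\langle y,g(i,x)\rangle\le\langle y,g^\circ(i,x)\rangle+\gamma\|y\|$$
whenever the last coordinate of $y$ is nonnegative. This gives (S2).

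*Condition (S1).* For $w\in W$, let $\tilde q_w$ be the average of $p_t$ over the periods $k<t\le2^n$ with $w_t=w$. By the ergodic theorem, $\tilde q_w\to q_w$, and the number of these periods is asymptotic to $\nu(w)2^n$. So for large $n$,
$$\|\hat q_w-\tilde q_w\|\le C\zeta_n2^{-n}.$$
By adaptedness, $\tilde q_w\in E_W$, and $\tilde q_w\in E_{S_a}$ if $w\in S_a$. Base labels are convex combinations of the $\hat q_w$, so they satisfy (S1).

The point $f_a^\circ$ is a convex combination of $\{q_w:w\in S_a\}$ with strictly positive weights. It is therefore interior to their convex hull, relative to $E_{S_a}$. The points $\tilde q_w$ converge to $q_w$ *within* $E_{S_a}$, so $f_a^\circ\in Co\{\tilde q_w:w\in S_a\}$ for large $n$.

Thus $f_a^\circ\in R_a$ is within $C\zeta_n2^{-n}$ of $Co\{\hat q_w:w\in S_a\}$. The same is true of $f_a$, which is a closest point of $R_a$. Hence $\operatorname{dist}(f_a,E_{S_a})\le2C\zeta_n2^{-n}$. ■

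### A.3 Proof of Lemma 2

Let $E$ be the affine hull of $Supp(C_\mu)$. Call $B$ *free* if $E$ projects onto $\mathbb R^B$. Equivalently, the covariance matrix of $p_0|_B$ is nonsingular.

As $n\to\infty$, $\lambda_n(k,B)$ converges almost surely to the least eigenvalue $\lambda(k,B)$ of the covariance matrix of $q_{w_0}|_B$. As $k\to\infty$, this matrix converges to the covariance matrix of $p_0|_B$. So a free set has $\lambda(k,B)>0$ for some $k$, and it passes the threshold $1/n$ for all large $n$.

If $B$ is not free, there are a unit vector $\alpha$ supported on $B$ and a constant $\theta$ such that $\langle\alpha,p_t\rangle=\theta$ almost surely. Let $n_w$ count the occurrences of $w$ among the $N=2^n-k\ge2^{n-1}$ observations. Then $\langle\alpha,\hat q_w\rangle-\theta=\langle\alpha,M_w\rangle/n_w$, and this is at most $2$ in absolute value. Therefore
$$\lambda_n(k,B)\le\sum_w\frac{n_w}{N}\big(\langle\alpha,\hat q_w\rangle-\theta\big)^2\le\frac2N\sum_w|\langle\alpha,M_w\rangle|.$$
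Each $\langle\alpha,M_w\rangle$ is a martingale sum with variance at most $2N$. Hence $\mathbb E\lambda_n(k,B)\le4d^k2^{-n/2}$. The probability that $B$ passes the threshold for some $k\le\sqrt n$ is thus at most $4n^{3/2}d^{\sqrt n}2^{-n/2}$, which is summable.

By the Borel–Cantelli lemma, the chosen set is eventually a fixed largest free set $B^*$. The projection of $E$ onto $\mathbb R^{B^*}$ is a bijection.

Fix $k_0$ with $\lambda(k_0,B^*)>0$, and put $\delta=\lambda(k_0,B^*)/(2k_0)$. For large $n$, the chosen memory $k$ satisfies $\lambda_n(k,B^*)/k\ge\delta$. Since $\lambda_n\le1$, we have $k\le1/\delta$. Only finitely many memories satisfy this bound, so eventually also $\lambda(k,B^*)>0$.

For such $k$, the space $E_W\subseteq E$ projects onto $\mathbb R^{B^*}$, so $E_W=E$. Thus $(W,B^*)$ is adapted, and Lemma 1(a) applies to these finitely many plans. ■

### A.4 Proof of Lemma 3

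*Bad blocks.* Fix a memory and a window length $h$. Let $D_t$ be the $\ell^1$ distance between $\nu$ and the empirical distribution over the periods $t,\dots,t+h-1$.

The empirical distribution of a block is within $2h/b_n$ of the average of the window distributions that start in it. So the mean distance to $\nu$, over the blocks of epoch $n$, is at most
$$\frac{2h}{b_n}+2^{-n}\sum_{2^n<t\le2^{n+1}}D_t.$$
By the ergodic theorem, this converges almost surely to $\mathbb ED_0$, and $\mathbb ED_0\to0$ as $h\to\infty$. Hence $\beta_n=o(N_n)$ almost surely.

*Property (a).* For large $n$ we have $\|\hat\nu-\nu\|_1\le\gamma$. Let $\nu'$ be the empirical distribution of a good block of length $b=b_m$, and let $r$ be the chosen rule. Since $\|g\|\le3$, condition (S2) gives
$$\langle y^+,g_{\nu'}(r)\rangle\le\langle y^+,g_{\hat\nu}(r)\rangle+6\gamma z\le\min_{r'}\langle y^+,g_\nu(r')\rangle+9\gamma z\le-2\gamma z.$$
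The debt is the distance to a ray, and $y-y^+$ lies on that ray. So the new debt $z'$ satisfies
$$z'^2\le\|y^++b\,g_{\nu'}(r)\|^2\le z^2-4\gamma bz+9b^2.$$
If $z\ge5b/\gamma$, this gives $z'\le z-\gamma b$. Otherwise $z'\le5b/\gamma+3b\le b^2/2=L_m/2$ for large $n$. Note that how large $n$ must be depends on the states only.

*Property (b).* Consider a plan in $\mathcal J$, one of the two roles (candidate or reserve), and a possible bin $i$. Let $M_i(t)$ be the sum of $x_{t'}-p_{t'}$ over the periods $t'\le t$ in which the corresponding account of epoch $n$ uses bin $i$. If there is no such account, this sum is zero.

The process $M_i$ is a martingale for the filtration generated by all past states and all the sender's coins. Let $\xi_n$ be the sum of all the maxima $\max_t\|M_i(t)\|$ and of the variables $\zeta_n$ for the memories in $\mathcal J$.

This involves a bounded number of martingales, each with at most $2^{n+2}$ increments of norm at most $\sqrt2$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives
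$$\mathbb P(\xi_n>\lambda2^{n/2})\le Ce^{-\lambda^2/C}\qquad\text{for all }\lambda>0.$$
Integration and the Borel–Cantelli lemma give the two stated bounds on $\xi_n$.

Let $V_i$ be the direction space of $E_{S_i\cap W}$. Whenever bin $i$ is used, $p_t\in E_{S_i\cap W}$. Since $Z_i=M_i+\sum(p_t-f_i)$, where the sum is over the periods in which the bin is used, condition (S1) gives
$$\operatorname{dist}(Z_i,V_i)\le\|M_i\|+2^{n+2}C\zeta_n2^{-n}\le C'\xi_n.$$
Restriction to $B_i$ is injective on $V_i$, so $\|Z_i\|\le C\big(\|Z_i|_{B_i}\|+\operatorname{dist}(Z_i,V_i)\big)$. Summing over the bins proves (b). ■

### A.5 Proof of Lemma 4

Take $n$ large, so that Lemmas 2 and 3 apply to the reserve of epoch $n$. During epoch $n$, follow $\Phi=(z-L_n/2)^+$, which starts at zero.

A bad block raises $\Phi$ by at most $3b_n$. A good block does not raise it, and lowers it by at least $\gamma b_n$ if the reserve receives that block with $z>L_n$. So the reserve receives at most $(1+3/\gamma)\beta_n$ alarm blocks in epoch $n$. It ends the epoch with debt at most $L_n/2+3b_n\beta_n=o(2^n)$.

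In epoch $n+1$, it receives every block until its debt is at most $L_{n+1}$, and none afterwards. Each good block that it receives lowers its debt by at least $\gamma b_{n+1}$. The number of blocks that it receives is therefore at most
$$\beta_{n+1}+\frac{o(2^n)+3b_{n+1}\beta_{n+1}}{\gamma b_{n+1}}=o(N_{n+1}).$$
In particular, its debt falls to at most $L_{n+1}$ before the epoch ends. ■

### A.6 Proof of Lemma 5

Write $b,L,N$ for $b_n,L_n,N_n$, and take $n$ large.

A candidate with debt above $(n+1)L$ accepts with probability at most $e^{-n}$. The probability of any such acceptance in epoch $n$ is at most $n(2/e)^n$, which is summable. One block adds at most $3b\le L$ to the debt. This proves the first assertion.

For the second, condition on the whole sequence of states. The good blocks are then fixed, only the sender's coins are random, and Lemma 3(a) holds for all large $n$. For the target's candidate account, put
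$$Y=\exp\big(\max\{z,L/2\}/L\big).$$
The variable $Y$ starts below $2$. When polled, the target accepts with probability $\min\{1,e/Y\}$.

Let $\Delta Y$ be the change in $Y$ during a block. Let $\mathbb E'$ denote expectation given everything that precedes the target's coin in that block, including whether it is polled. If the target receives the block, then $|\Delta Y|\le(e^{3/b}-1)Y\le6Y/b$. Otherwise $\Delta Y=0$. So in every block,
$$\mathbb E'|\Delta Y|\le17/b,\qquad \mathbb E'(\Delta Y)^2\le100\,Y/b^2.\tag{4}$$

In a good block, $\Delta Y\le0$ by Lemma 3(a). If in addition the target is polled with $z>L$, then
$$\mathbb E'\Delta Y\le-e\,(1-e^{-\gamma/b})\le-\gamma/b.$$
Let $Q_n$ count the blocks of this last kind, and let $\mathcal M_n=\sum(\Delta Y-\mathbb E'\Delta Y)$, summed over the epoch. Since $Y$ ends the epoch positive,
$$0\le2+\mathcal M_n+\frac{17\beta_n}{b}-\frac{\gamma Q_n}{b},$$
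that is,
$$\frac{\gamma Q_n}{N}\le\frac{2b}{N}+\frac{17\beta_n}{N}+\frac{b\,\mathcal M_n}{N}.$$

By (4), $\mathbb EY\le2+17N/b$ at the start of every block. By (4) again,
$$\mathbb E\Big(\frac{b\,\mathcal M_n}{N}\Big)^2\le\frac{200}{N}+\frac{1700}{b}.$$
This is summable in $n$, so $b\mathcal M_n/N\to0$ almost surely. Hence $Q_n=o(N_n)$. The target can decline only when $z>L$, so it declines at most $Q_n+\beta_n=o(N_n)$ times. ■

### A.7 Proof of Proposition 2

Here $C_\mu$ is the point mass at the uniform belief, so $Per(C_\mu)=1$. Suppose that $\mathbb EU_T\to1$ under some strategy. Then $\mathbb EF_T=o(T)$, and the expected number of periods $t\le T$ with $f_t(1)<1/2$ is $o(T)$.

Keeping only the forecasts with $f(1)\ge1/2$ in the definition of $K_T$ gives
$$K_T\ge\sum_{t\le T}\big(\tfrac12-\omega_t\big)-\sum_{t\le T}\mathbf 1_{\{f_t(1)<1/2\}}\big(\tfrac12-\omega_t\big).$$
The second sum is a martingale with variance $o(T)$. By the central limit theorem applied to the first, $\liminf_T\mathbb P(K_T>M\sqrt T)>0$.

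So the sender fails with probability bounded away from zero on a set of periods of positive upper density. This contradicts $\mathbb EF_T=o(T)$. ■

### A.8 Proof of Proposition 3

*The process.* Choose distinct primes $\ell_m$ with $\sum_m1/\ell_m\le1/2$. Choose integers $T_1<T_2<\cdots$ such that
$$\ell_{m+1}(\epsilon_t+t^{-1/3})\le1/m\qquad\text{for all }t>T_m.$$

Let layer $m$ be a de Bruijn sequence of order $T_m$ on $\{0,\dots,\ell_m-1\}$. This is a sequence of period $P_m=\ell_m^{T_m}$ in which each word of length $T_m$ occurs once per period. Shift the layers independently and uniformly at random. Any $T_m$ consecutive symbols of layer $m$ are then i.i.d. uniform.

Let $I_t=1$ if no layer shows $0$ at time $t$, and $I_t=0$ otherwise. Let $\omega_t=I_t\chi_t$, where the $\chi_t$ are fair bits, independent of each other and of the layers. The periods $P_m$ are pairwise coprime, so the joint shift of the layers is an ergodic rotation. Its product with an i.i.d. process is ergodic. Hence $(\omega_t)$ is stationary and ergodic.

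*The persuasion value.* Put $\Pi_m=P_1\cdots P_m$. If one of the first $m$ layers shows $0$ at time $0$, then $\omega_{-j\Pi_m}=0$ for all $j\ge1$.

Otherwise, almost surely $\omega_{-j\Pi_m}=1$ for some $j\ge1$. This is because the shift by $\Pi_m$ is ergodic on the remaining layers and the bits, and these are all nonzero with positive probability.

So the infinite past determines $I_0$, and $p_0(1)=I_0/2$. Recommending action $1$ exactly when $I_0=1$ is obedient. Thus $Per(C_\mu)\ge\mathbb P(I_0=1)\ge1/2$.

*The payoff.* Let $T_m<T\le T_{m+1}$. For $t\le T$, the symbol of layer $m+1$ at time $t$ and the bit $\chi_t$ are independent of each other and of the observed history. So the conditional probability of $\omega_t=1$ is at most $\frac12-\frac1{2\ell_{m+1}}$.

Let $n_T$ count the periods $t\le T$ with $f_t(1)\ge1/2$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely for all large $T$,
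$$K_T\ge\sum_{t\le T}\mathbf 1_{\{f_t(1)\ge1/2\}}\big(\tfrac12-\omega_t\big)\ge\frac{n_T}{2\ell_{m+1}}-T^{2/3}.$$
If the sender passes in period $T+1$, it follows that
$$n_T\le2\ell_{m+1}T(\epsilon_T+T^{-1/3})\le2T/m.$$

Her total payoff up to any date is at most $1+n_{\tau-1}$, where $\tau$ is the last period up to that date in which she passed. Therefore $\limsup_TU_T\le0$ almost surely. ■
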